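\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\OO}{\boldsymbol{O}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cut}{{\downarrow}}

\begin{document}

\title{The Valid Schemas of Multi-Agent Only-Knowing\\ Are Not Recursively Axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-structures of Belle and Lakemeyer give multi-agent only-knowing a possible-world semantics. Validity in this logic is not closed under substitution, so one may ask which schemas are \emph{laws}, that is, valid whatever formulas are put for their letters. We study this question for the propositional language with infinitely many atoms, where validity itself is decidable. For one agent, the laws without side conditions are finitely axiomatizable and coNP-complete. For two agents they are $\Pi^0_1$-complete, no computable function bounds the depth $k$ needed to refute a schema, and one of the laws fails in every Kripke frame. If letters may be declared subjective or $i$-objective, the problem is $\Pi^0_1$-complete even when the depth is fixed at any $k\geq 3$ and only formulas without nested modalities are substituted. If all letters are declared objective, it is coNEXPTIME-complete.
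\end{abstract}

\section{Introduction}

In Levesque's (1990) logic of only-knowing, one can say that a sentence is all that an agent knows, and derive from this what she does not know. Halpern and Lakemeyer (2001) extended the logic to several agents. Belle and Lakemeyer (2010) then gave it a direct semantics, in which a model consists of a world and, for each agent, a nested set of worlds called a $k$-structure.

All of these logics are sensitive to what a letter stands for. If all that Alice knows is the atom $p$, then she does not know the atom $q$, but this inference does not survive replacing $q$ by $p$. The axiomatizations reflect this by attaching a consistency test to their main axiom. Other principles hold for all formulas. The introspection properties are examples (Belle and Lakemeyer 2010, Lemma 2.6), and so is
\[
\OO_b\top\supset\neg\LL_b\neg\OO_a\LL_b P .
\]
Whatever $P$ may be, if Bob knows nothing, he cannot rule out that all Alice knows is that he believes $P$. We call such a schema a \emph{law}. Laws are the principles that can be used without inspecting the knowledge bases to which they are applied. What are they?

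A complete axiomatization of the valid formulas does not answer this, since it may prove each instance of a law in a different way. Nor does the fact that a formula of depth $k$ can be tested on $k$-structures, since a schema has instances of every depth and with any number of atoms. To our knowledge the question has not been raised for only-knowing. It has been studied for other logics that lack substitution, such as public announcement logic (Holliday, Hoshi and Icard 2013) and inquisitive logic (Ciardelli and Roelofsen 2011).

We work in the propositional language with infinitely many atoms. With one agent, finitely many axioms generate all laws without side conditions. With two agents, no effective proof system generates all laws, and we give two independent reasons.

The first concerns the number of atoms, and applies to schemas with side conditions of the kind that occur in the known axiomatizations. Alice's structure, Bob's structure and the world vary independently. Formulas that are $a$-objective, $b$-objective or subjective each depend on two of these three components, so they behave like binary relations in a three-variable language. Three dimensions are a classical source of undecidability (Maddux 1980). Here the modalities can only vary two components at once, but we show that this is enough, already for $3$-structures.

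The second concerns depth, and needs no side conditions. With two agents, a schema can say that a formula is valid, and so can pose a unification problem. Wolter and Zakharyaschev (2008) showed that unification is undecidable for $\mathsf{K}$ with a universal modality. Their modality ranges over one arbitrary model, whereas ours ranges over all models, so we build instead on the recent theorem of Pawlowski (2026) that unification in plain $\mathsf{K}$ is undecidable. The first reason has no counterpart there, since one can decide whether a formula has a $\mathsf{K}$-unifier of a given depth.

Section 2 defines laws and establishes the facts about $k$-structures that we need. Section 3 treats two decidable cases. Sections 4 and 5 give the two undecidability results, and Section 5 also shows that the laws have no Kripke frame.

\section{Schemas over $k$-structures}

Let $\Phi$ be a countably infinite set of atoms and $\W$ the set of all truth assignments to $\Phi$. The agents are $a$ (Alice) and $b$ (Bob). When $i$ is one of them, $j$ is the other. Formulas are built from atoms and $\bot$ with the Boolean connectives and the operators $\LL_i$ and $\NN_i$. We write $\Box_i$ for either operator, and abbreviate
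\[
\OO_i\alpha=\LL_i\alpha\land\NN_i\neg\alpha,\qquad
\MM_i\alpha=\neg\LL_i\neg\alpha,\qquad
\UU_i\alpha=\LL_i\alpha\land\NN_i\alpha .
\]
A formula is \emph{objective} if it has no operators, and \emph{subjective} if each atom in it is in the scope of an operator. It is \emph{$i$-objective} if all its outermost operators belong to $j$, and \emph{$i$-subjective} if it is subjective and $j$-objective.

\begin{definition}
Let $d_i(\alpha)=0$ for atoms and $\bot$, let $d_i$ take maxima over Boolean connectives, and let
\[
d_i(\Box_j\alpha)=0,\qquad d_i(\Box_i\alpha)=\max(d_i(\alpha),\,d_j(\alpha)+1).
\]
The \emph{depth} of $\alpha$ is $\max(d_a(\alpha),d_b(\alpha))$.\footnote{Objective formulas have depth $0$ here. Belle and Lakemeyer start counting at $1$.}
\end{definition}

Let $\E^0=\{\emptyset\}$, and let $\E^{k+1}$ be the set of all subsets of $\W\times\E^k$. The members of $\E^k$ are the \emph{$k$-structures}, and we regard $k$ as part of the structure. A \emph{$(k,l)$-model} is a triple $(e_a,e_b,w)\in\E^k\times\E^l\times\W$. It interprets the formulas $\alpha$ with $d_a(\alpha)\leq k$ and $d_b(\alpha)\leq l$. Atoms are evaluated at $w$, and
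\begin{enumerate}
\item $e_a,e_b,w\models\LL_a\alpha$ iff $e_a,f,w'\models\alpha$ for all $(w',f)\in e_a$;
\item $e_a,e_b,w\models\NN_a\alpha$ iff $e_a,f,w'\models\alpha$ for all $(w',f)\in(\W\times\E^{k-1})\setminus e_a$.
\end{enumerate}
Bob's clauses are symmetric. A formula is \emph{valid} if it is true in all models that interpret it. An $i$-subjective formula depends on $e_i$ alone, so we also speak of its truth at a structure.

\begin{definition}
A \emph{schema} is built like a formula, from \emph{letters} in place of atoms. A letter may carry one of the side conditions \emph{objective}, \emph{subjective}, \emph{$a$-objective} and \emph{$b$-objective}. A schema without side conditions is \emph{pure}. An \emph{instance} results from uniformly replacing the letters by formulas that meet their side conditions. A schema is a \emph{law} if all its instances are valid, and a \emph{$k$-law} if all its instances of depth at most $k$ are valid.
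\end{definition}

The depth of a schema is computed by treating letters as atoms. No side condition is needed for $i$-subjective formulas, since up to equivalence they are the instances of $\UU_iP$. By an \emph{$m$-partition} we mean satisfiable objective formulas $\rho_0,\dots,\rho_{m-1}$ of which exactly one is true at each world. There is one for every $m\geq1$.

We first show that validity is decidable and independent of the depth of the models. The criterion in the proof is essentially that of Halpern and Lakemeyer (2001), and independence of depth is stated by Belle and Lakemeyer (2010, Theorem 2.5). We include a proof because we need its running time, and because the truncation lemma behind the latter theorem needs a restriction, as explained below.

\begin{lemma}\label{lem:decide}
Let $\alpha$ be an instance of a schema $\Theta$ in which only objective formulas are substituted. Let $\Omega$ be the set of truth assignments to the letters that worlds induce through this substitution. Whether $\alpha$ is true in some $(k,l)$-model is the same for all $k\geq d_a(\alpha)$ and $l\geq d_b(\alpha)$, and can be computed from $\Theta$ and $\Omega$ in time $2^{O(|\Theta|)}$.
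\end{lemma}

\begin{proof}
Let $B_i^t$ be the set of subschemas of $\Theta$ of the form $\Box_i\beta$ and of depth at most $t$. For $k\geq t$, each $k$-structure for $i$ induces a truth assignment to $B_i^t$. We show by induction on $t$ that the set $R_i^t$ of these assignments does not depend on $k$, and compute it. For $t=0$ it consists of the empty assignment.

Let $k\geq t+1$, and call the members of $\Omega\times R_j^t$ \emph{cells}. They partition $\W\times\E^{k-1}$. Each cell contains at least two pairs, since we can change the value of an atom that does not occur in $\alpha$. Fix an assignment $\pi$ to $B_i^{t+1}$. If $\Box_i\beta\in B_i^{t+1}$, then $\beta$ is a Boolean combination of letters and members of $B_i^{t+1}\cup B_j^t$. So, given $\pi$, it has a truth value at each cell. For $\Box\in\{\LL,\NN\}$, let $C_\Box$ be the set of cells that satisfy every $\beta$ for which $\pi$ makes $\Box_i\beta$ true. We claim that some $k$-structure induces $\pi$ iff
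\begin{enumerate}
\item every cell is in $C_{\LL}\cup C_{\NN}$, and
\item whenever $\pi$ makes $\Box_i\beta$ false, $\beta$ is false at some cell of $C_\Box$.
\end{enumerate}
If $e$ induces $\pi$, then the cells that meet $e$ are in $C_{\LL}$ and those that meet its complement are in $C_{\NN}$. Both conditions follow. Conversely, let $e$ contain all of each cell in $C_{\LL}\setminus C_{\NN}$, none of each cell in $C_{\NN}\setminus C_{\LL}$, and a nonempty proper part of each cell in both. Then $e$ meets exactly the cells of $C_{\LL}$, and its complement exactly those of $C_{\NN}$. By induction on the length of $\Box_i\beta$, the structure $e$ induces $\pi$.

The two conditions do not mention $k$, and can be checked for all $\pi$ in time $2^{O(|\Theta|)}$. Finally, $\alpha$ is true in some $(k,l)$-model iff some member of $\Omega\times R_a^{d_a(\alpha)}\times R_b^{d_b(\alpha)}$ makes $\Theta$ true.
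\end{proof}

Every formula is an instance of this kind, with atoms put for letters. So validity is decidable, and can be tested at any depth that interprets the formula. It follows that valid formulas are closed under modus ponens, necessitation and replacement of equivalents. It also follows that the laws, and the $k$-laws for each $k$, form $\Pi^0_1$ sets.

\begin{lemma}\label{lem:val}
In any model that interprets it, $\UU_j\UU_i\alpha$ is true iff $\alpha$ is valid. For $i$-subjective $\alpha$, the same holds of $\UU_j\alpha$.
\end{lemma}

\begin{proof}
Suppose that $j$ has a $k$-structure. Then $\UU_j$ ranges over all worlds and all $(k-1)$-structures for $i$. After it, $\UU_i$ ranges over all worlds and all $(k-2)$-structures for $j$. Now apply Lemma~\ref{lem:decide}.
\end{proof}

The \emph{truncation} of a $k$-structure to depth $d\leq k$ is given by $e\cut0=\emptyset$ and $e\cut(d+1)=\{(w,f\cut d)\mid(w,f)\in e\}$. Lemma 2.4 of Belle and Lakemeyer (2010) asserts that truncation preserves truth. This fails for $\NN_i$: if $e$ is the $2$-structure $\W\times(\E^1\setminus\{\emptyset\})$, then $\NN_a\bot$ is false at $e$ and true at $e\cut1$.\footnote{Independence of depth does need $\Phi$ to be infinite. For $\Phi=\{p\}$, the formula $\LL_a\neg p\lor\NN_a\neg p$ holds at all $1$-structures but not at all $2$-structures.} It does hold for the following structures, which are all that we need.

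\begin{definition}
Fix a world $w_0$. A structure is \emph{thin} if each of its members has the form $(w_0,f)$ with $f$ thin.
\end{definition}

There are finitely many thin structures of each depth, and their truncations are thin.

\begin{lemma}\label{lem:thin}
Let $e$ be a thin $k$-structure, let $d\leq k$, and let $\sigma$ be $i$-subjective of depth at most $d$. Then $\sigma$ has the same truth value at $e$ and at $e\cut d$.
\end{lemma}

\begin{proof}
We use induction on $d$, and within that on the length of $\sigma$. Only the case $\sigma=\Box_i\beta$ needs an argument. By the inner induction, the outermost subformulas of $\beta$ that begin with an operator of $i$ have the same values at $e$ and $e\cut d$. Replacing them by these values, we may assume that $\beta$ is $i$-objective of depth at most $d-1$. The claim for $\LL_i\beta$ then follows from the outer induction. If $\beta$ is valid, $\NN_i\beta$ is true at both structures. Otherwise, by Lemma~\ref{lem:decide}, $\beta$ fails at a pair in $\W\times\E^{k-1}$ and at a pair in $\W\times\E^{d-1}$. By changing an atom that does not occur in $\beta$, we can make the worlds of these pairs differ from $w_0$. So $\NN_i\beta$ is false at both structures.
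\end{proof}

\section{Two Decidable Cases}

We begin with schemas that mention Alice only, and drop the subscript. Let $\mathit{LAW}_1$ be the normal modal logic for $\LL$ and $\NN$ with the axioms
\[
\UU P\supset P,\qquad \Box P\supset\UU\Box P,\qquad \neg\Box P\supset\UU\neg\Box P\qquad(\Box\in\{\LL,\NN\}).
\]
The next proof adapts the single-agent completeness argument of Halpern and Lakemeyer (2001, Section 2).

\begin{theorem}\label{thm:one}
A pure schema that mentions one agent is a law iff it is provable in $\mathit{LAW}_1$. Deciding this is coNP-complete.
\end{theorem}

\begin{proof}
The axioms are laws: test their instances on $(k,k-1)$-models for large $k$. The rules preserve laws.

Suppose that $\Theta$ is not provable, and let $\Gamma$ be a maximal consistent set containing $\neg\Theta$. Let $S_\Box$ consist of the maximal consistent sets that include $\{\beta\mid\Box\beta\in\Gamma\}$. By the introspection axioms, all these sets agree with $\Gamma$ on schemas of the form $\Box\beta$. Moreover $\Gamma\in S_{\LL}\cup S_{\NN}$. For otherwise $\Gamma$ would contain some $\LL\beta$, $\NN\gamma$, $\neg\beta$ and $\neg\gamma$, contrary to $\UU(\beta\lor\gamma)\supset\beta\lor\gamma$. Form the disjoint union of $S_{\LL}$ and $S_{\NN}$, and let each operator range over its own part. By the usual truth lemma, $\Theta$ is false at a copy of $\Gamma$. It stays false if we keep only that point and one witness for each false subschema $\Box\beta$. This leaves points $s_0,\dots,s_{m-1}$ with $m\leq|\Theta|+1$.

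Given any such two-part countermodel, take an $m$-partition. Replace each letter by the disjunction of those $\rho_n$ for which it is true at $s_n$. Let $e$ consist of the pairs $(w,\emptyset)$ such that $w\models\rho_n$ for some $s_n$ in the $\LL$-part. Sending the worlds of $\rho_n$ to $s_n$ maps $e$ onto the $\LL$-part and its complement onto the $\NN$-part, and so preserves truth. Hence $\Theta$ is not a law.

Thus the non-laws are exactly the schemas with a two-part countermodel of linear size, which gives membership in coNP. Hardness holds because a pure schema without operators is a law iff it is a tautology.
\end{proof}

Only objective formulas were substituted in this proof. With two agents, that restriction keeps the problem decidable, at a higher cost.

\begin{theorem}\label{thm:obj}
Deciding whether a schema whose letters are all declared objective is a law is coNEXPTIME-complete. Hardness holds for schemas of depth $2$.
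\end{theorem}

\begin{proof}
We consider the complementary problem, whether a schema has a satisfiable instance. Using a partition, every nonempty set $\Omega$ of assignments to the letters can be induced by an objective substitution. So it suffices to guess $\Omega$ and apply Lemma~\ref{lem:decide}.

For hardness we use oracle-3-satisfiability, which is NEXPTIME-complete (Babai, Fortnow and Lund 1991). The input is a Boolean formula $B$, and the question is whether some $f:\{0,1\}^s\to\{0,1\}$ makes $B(z,y_1,y_2,y_3,f(y_1),f(y_2),f(y_3))$ true for all $z\in\{0,1\}^r$ and $y_1,y_2,y_3\in\{0,1\}^s$. Take letters $F,X_1,\dots,X_s$, and a letter $R_v$ for each of the $r+3s$ variables $v$ in $z,y_1,y_2,y_3$. Obtain $B'$ from $B$ by putting $\MM_bR_v$ for each such $v$, and
\[
\neg\UU_b\neg\Big(F\land\bigwedge_{n\leq s}(X_n\equiv\MM_bR_{y_{c,n}})\Big)
\]
for $f(y_c)$, where $c=1,2,3$. The schema is
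\[
\bigwedge_{v\neq v'}\UU_a\neg(R_v\land R_{v'})\ \land\ \bigwedge_v\neg\UU_a\neg R_v\ \land\ \UU_aB' .
\]
The first two conjuncts say that the $R_v$ are exclusive and satisfiable. In that case Bob's structures realize every assignment to the $\MM_bR_v$. Put $f(y)=1$ iff some world satisfies $F$ and gives $X_1,\dots,X_s$ the values $y$. The last conjunct then says that $f$ is a solution. Every $f$ arises in this way: take distinct atoms for the $X_n$ and a formula defining $f$ for $F$.
\end{proof}

\section{Laws at a Fixed Depth}

We now allow one level of modality in the substituted formulas, and lose decidability.

A \emph{tile set} is a finite nonempty set $\T$ with relations $H,V\subseteq\T\times\T$. A \emph{tiling} is a map $\tau:\mathbb{Z}\times\mathbb{Z}\to\T$ such that $(\tau(n,n'),\tau(n+1,n'))\in H$ and $(\tau(n,n'),\tau(n,n'+1))\in V$ for all $n,n'$. It is \emph{periodic} if, for some $m\geq1$, it depends only on $n$ and $n'$ modulo $m$. We use two classical results. Having a tiling is $\Pi^0_1$-complete (Berger 1966), and having a periodic tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see also Jeandel 2010). By compactness, a tile set has a tiling iff it has one of $\mathbb{N}\times\mathbb{N}$.

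Name the components of a model $a$, $b$ and $c$, where $c$ is the world. The idea is that each component holds a number, and that any two components can be read as the coordinates of a grid point. The third component is then free to hold a neighbouring coordinate.

\begin{definition}
For distinct components $r,s$ and each $t\in\T$, take letters $T_t^{rs}$ and $I^{rs}$, where $I^{rs}$ and $I^{sr}$ are the same letter. They are declared subjective if $\{r,s\}=\{a,b\}$, $b$-objective if $\{r,s\}=\{a,c\}$, and $a$-objective if $\{r,s\}=\{b,c\}$. Take one more subjective letter $S$. Let $\varphi$ be the conjunction of:
\begin{enumerate}
\item the statement that exactly one of the $T_t^{ac}$ holds;
\item $I^{rs}\supset(T_t^{ru}\equiv T_t^{su})\land(T_t^{ur}\equiv T_t^{us})$, for each $t$ and each ordering $r,s,u$ of the components;
\item $S\supset\bigvee_{(t,t')\in H}(T_t^{bc}\land T_{t'}^{ac})$;
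\item $S\supset\bigvee_{(t,t')\in V}(T_t^{cb}\land T_{t'}^{ca})$.
\end{enumerate}
The \emph{grid schema} $\Gamma_\T$ is
\[
\UU_a\UU_b\,\varphi\ \land\ \UU_b\neg\UU_a\neg(I^{ab}\land I^{ac}\land I^{bc})\ \land\ \UU_a\neg\UU_b\neg S .
\]
\end{definition}

Informally, $T_t^{rs}$ says that tile $t$ lies at the point whose coordinates are held by $r$ and $s$. The letter $I^{rs}$ says that $r$ and $s$ hold the same number, and $S$ says that Alice's number is the successor of Bob's.

\begin{lemma}\label{lem:grid1}
If $\T$ has a periodic tiling, then $\Gamma_\T$ has a satisfiable instance of depth at most $3$ in which the substituted formulas contain no $\NN_i$ and no nested operators.
\end{lemma}

\begin{proof}
Let $\tau$ have period $m$, and take an $m$-partition. Put $\sigma_n^c=\rho_n$. For an agent $i$, obtain $\sigma_n^i$ from $\rho_n$ by replacing each atom $p$ by $\LL_ip$. For each component $r$, exactly one of $\sigma_0^r,\dots,\sigma_{m-1}^r$ is true in any model, and which one depends only on that component. Each is satisfiable: for $\sigma_n^i$, take a structure with a single member whose world satisfies $\rho_n$. With indices taken modulo $m$, substitute
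\[
T_t^{rs}:=\bigvee_{\tau(n,n')=t}(\sigma_n^r\land\sigma_{n'}^s),\qquad
I^{rs}:=\bigvee_n(\sigma_n^r\land\sigma_n^s),\qquad
S:=\bigvee_n(\sigma_n^b\land\sigma_{n+1}^a).
\]
These formulas meet the side conditions and have depth at most $1$, so the instance has depth at most $3$. The instance of $\varphi$ is valid because $\tau$ is a tiling. Whatever number Alice holds, some world and some structure for Bob hold the same number. Whatever number Bob holds, some structure for Alice holds its successor. By Lemma~\ref{lem:val}, all three conjuncts are true.
\end{proof}

\begin{lemma}\label{lem:grid2}
If $\Gamma_\T$ has a satisfiable instance, of any depth, then $\T$ has a periodic tiling.
\end{lemma}

\begin{proof}
Each substituted formula is a Boolean combination of atoms and of formulas $\Box_a\beta$ and $\Box_b\beta$. Collect these finitely many constituents. The \emph{type} of a world is the assignment that it gives to the collected atoms. The type of a sufficiently deep structure for $i$ is the assignment that it gives to the collected formulas $\Box_i\beta$. Let $X^a$, $X^b$ and $X^c$ be the sets of types that occur for the three components. They are finite and nonempty, and by Lemma~\ref{lem:decide} they do not depend on the depth used.

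Every triple in $X^a\times X^b\times X^c$ is realized by a model, and determines the truth values of all the letters. By the side conditions, $T_t^{rs}$ and $I^{rs}$ depend only on the coordinates $r$ and $s$, and $S$ only on $a$ and $b$. By Lemma~\ref{lem:val}:
\begin{enumerate}
\item[(i)] $\varphi$ holds at every triple;
\item[(ii)] every member of $X^a$ extends to a triple that satisfies $I^{ab}\land I^{ac}\land I^{bc}$;
\item[(iii)] every member of $X^b$ satisfies $S$ together with some member of $X^a$.
\end{enumerate}
Start from any $x_0^a\in X^a$. Given $x_n^a$, choose $x_n^b$ and $x_n^c$ by (ii), and then choose $x_{n+1}^a$ from $x_n^b$ by (iii). If we make these choices by fixed functions, the sequence of triples is eventually periodic. After dropping an initial segment it is periodic, and we extend it periodically to all $n\in\mathbb{Z}$.

Let $\tau^{rs}(n,n')$ be the set of tiles $t$ such that $T_t^{rs}$ holds of $x_n^r$ and $x_{n'}^s$. Clause 2 of $\varphi$, at the triple consisting of $x_n^r$, $x_n^s$ and $x_{n'}^u$, gives
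\[
\tau^{ru}(n,n')=\tau^{su}(n,n'),\qquad \tau^{ur}(n',n)=\tau^{us}(n',n).
\]
So either superscript can be exchanged for the unused component. The sequence $ac,bc,ba,ca,cb,ab$ shows that all six functions coincide. By clause 1 their values are singletons, so they define a periodic map $\tau$ into $\T$. The triple $(x_{n+1}^a,x_n^b,x_{n'}^c)$ satisfies $S$. There, clause 3 gives $(\tau(n,n'),\tau(n+1,n'))\in H$ and clause 4 gives $(\tau(n',n),\tau(n',n+1))\in V$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $k\geq3$.
\begin{enumerate}
\item For schemas of depth $2$ with the side conditions subjective, $a$-objective and $b$-objective, being a $k$-law is $\Pi^0_1$-complete, and so is being a law. This remains true if only formulas without $\NN_i$ and without nested operators may be substituted.
\item For schemas of depth at most $k$ whose only side condition is subjective, being a $k$-law is $\Pi^0_1$-complete.
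\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds hold because validity is decidable. By Lemmas~\ref{lem:grid1} and~\ref{lem:grid2}, in each of the senses in item 1, the schema $\neg\Gamma_\T$ is a law iff $\T$ has no periodic tiling.

For item 2, take each letter $P$ that is declared $j$-objective. Remove the declaration, and add to $\Gamma_\T$ the conjunct $\LL_{i_1}\cdots\LL_{i_k}(P\lor\neg P)$, where the agents alternate and $i_k=i$. All instances of this conjunct are valid. The instance for $\alpha$ has depth at most $k$ iff $d_i(\alpha)\leq1$ and $d_j(\alpha)=0$, that is, iff $\alpha$ is $j$-objective of depth at most $1$. So instances of depth at most $k$ obey the removed declarations, and the substitution of Lemma~\ref{lem:grid1} still gives one of them.
\end{proof}

\section{Laws without Side Conditions}

The proof of Lemma~\ref{lem:grid2} depends on the side conditions. For pure schemas we use the unbounded depth of the instances instead.

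Consider the modal logic $\mathsf{K}$ with finitely many modalities $[r]$, interpreted on directed graphs whose edges carry labels $r$. A formula of this logic is \emph{ground} if it has no variables. The following lemma is a version of Pawlowski's (2026) theorem, and we do not claim it as new. Since we need this particular form, a proof is given in the appendix.

\begin{lemma}\label{lem:K}
From a tile set $\T$ one can compute a formula $\chi$ of $\mathsf{K}$ such that:
\begin{enumerate}
\item if $\T$ has no tiling, then some substitution of ground formulas turns $\chi$ into a theorem of $\mathsf{K}$;
\item if $\T$ has a tiling, then there is a graph, in which every vertex has an outgoing edge, with a vertex where $\chi$ is false under every valuation.
\end{enumerate}
\end{lemma}

We represent vertices by Alice's structures and edges by Bob's. A schema has no atoms with which to label the edges, so we use chains of different lengths.

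\begin{definition}
Number the edge labels $0,1,2,\dots$, and put
\[
\mu_0=\LL_a\bot,\qquad \mu_{r+1}=\MM_a\MM_b\mu_r\land\LL_a\LL_b\mu_r .
\]
The translation $\psi\mapsto\psi^*$ into pure schemas commutes with the Boolean connectives, sends each variable $z$ to $\UU_aP_z$, and satisfies
\[
([r]\psi)^*=\LL_a\big(\MM_b\mu_r\supset\LL_b(\mu_r\lor\psi^*)\big).
\]
\end{definition}

The formulas put for the $P_z$ may contain atoms and the operators $\NN_i$, and we must show that this does not make $\chi^*$ easier to validate. Fix $d$, and let $k$ be $d$ plus the depth of $\chi^*$. Suppose that we are given a set $Z_z$ of thin $d$-structures for each variable $z$. Evaluate $\chi^*$ at a thin $k$-structure for Alice by the usual clauses, except that $\UU_aP_z$ counts as true iff Alice's current structure truncates to a member of $Z_z$. All other operators in $\chi^*$ are $\LL_a$ or $\LL_b$. So only thin structures are visited, and those at which some $\UU_aP_z$ is evaluated have depth at least $d$. Call $\chi$ \emph{$d$-solvable} if some choice of the sets $Z_z$ makes $\chi^*$ true at every thin $k$-structure. Given $\chi$ and $d$, this is a finite check.

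\begin{lemma}\label{lem:transfer}
Let $\chi$ be as in Lemma~\ref{lem:K}.
\begin{enumerate}
\item If $\T$ has no tiling, then $\chi^*$ has a valid instance.
\item If $\chi^*$ has a valid instance in which the substituted formulas have depth less than $d$, then $\chi$ is $d$-solvable.
\item If $\chi$ is $d$-solvable for some $d$, then $\T$ has no tiling.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item 1.} The translation of $[r]$ distributes over implication and preserves validity. Hence ground theorems of $\mathsf{K}$ translate to valid formulas. Let the ground formulas $\gamma_z$ turn $\chi$ into a theorem, and put $\gamma_z^*$ for $P_z$. Since $\gamma_z^*$ is $a$-subjective, it is equivalent to $\UU_a\gamma_z^*$. So the resulting instance is equivalent to the translation of that theorem.

\textbf{Item 2.} Let $\alpha_z$ be the formula put for $P_z$. Then $\UU_a\alpha_z$ has depth at most $d$. Let $Z_z$ be the set of thin $d$-structures where it is true. By Lemma~\ref{lem:thin}, the evaluation described above agrees with the real truth value of the instance.

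\textbf{Item 3.} Let the sets $Z_z$ be a solution. Suppose that $\T$ has a tiling, and let $G$ be the graph from Lemma~\ref{lem:K}. Replace each $r$-edge from $u$ to $u'$ by a new vertex $s$ with unlabelled arrows $u\to s$, $s\to u'$ and $s\to m_r$. Here $m_r$ is the first vertex of a separate path of $2r$ arrows. For each vertex $u$ of the new graph, define thin structures by
\[
e_u^0=\emptyset,\qquad e_u^{n+1}=\{(w_0,e_{u'}^n)\mid u\to u'\}.
\]
This is the same kind of unfolding as the correspondence model of Belle and Lakemeyer (2010). We have $e_u^n\cut d=e_u^d$ for $n\geq d$, and alternating operators $\LL_a$ and $\LL_b$ follow the arrows.

Whenever $n$ is large enough to interpret $\mu_r$, this formula holds at $e_{m_{r'}}^n$ iff $r=r'$. It fails at $e_u^n$ for every vertex $u$ of $G$, because an infinite path starts at $u$. Thus $\MM_b\mu_r$ selects the vertices $s$ that stand for $r$-edges, and at such a vertex $\LL_b(\mu_r\lor\psi^*)$ says that $\psi^*$ holds at the target of the edge.

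Make $z$ true at a vertex $u$ of $G$ iff $e_u^d\in Z_z$. By induction on the subformulas $\psi$ of $\chi$, the formula $\psi$ holds at $u$ iff $\psi^*$ evaluates to true at $e_u^n$, for every $n$ that is at least $d$ plus the depth of $\psi^*$. So $\chi$ holds at every vertex of $G$ under this valuation, a contradiction.
\end{proof}

\begin{theorem}\label{thm:pure}
The set of pure laws is $\Pi^0_1$-complete, already for schemas of depth $2$. In particular, it is not recursively enumerable.
\end{theorem}

\begin{proof}
Take a new letter $Q_\gamma$ for each subschema $\gamma=\Box_i\beta$ of $\chi^*$. For any subschema $\beta$, let $\beta'$ result from replacing its outermost modal subschemas by their letters. Let $\Delta_\T$ be the schema
\[
\UU_a\UU_b(\chi^*)'\ \land\bigwedge_{\gamma=\Box_i\beta}\UU_j\UU_i(Q_\gamma\equiv\Box_i\beta'),
\]
which is pure and has depth $2$. By Lemma~\ref{lem:val}, an instance of $\Delta_\T$ is satisfiable iff the instances of $(\chi^*)'$ and of all the equivalences are valid. In that case, by replacement, the formula put for each $Q_\gamma$ is equivalent to the instance of $\gamma$. So the formulas put for the $P_z$ give a valid instance of $\chi^*$. Conversely, given a valid instance of $\chi^*$, putting the instance of $\gamma$ for each $Q_\gamma$ gives a satisfiable instance of $\Delta_\T$. By Lemma~\ref{lem:transfer}, $\neg\Delta_\T$ is a law iff $\T$ has a tiling.
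\end{proof}

For a single formula, the depth of the structures to be examined can be read off its syntax. For a schema, it cannot be computed at all.

\begin{corollary}
There is no computable function $f$ such that every pure schema $\Theta$ that is an $f(\Theta)$-law is a law. This holds already for schemas of depth $2$.
\end{corollary}

\begin{proof}
Suppose that there is, and let $d=f(\neg\Delta_\T)+1$. If $\T$ has no tiling, then $\Delta_\T$ has a satisfiable instance of depth less than $d$. The formulas put for the $P_z$ then have depth less than $d$ and give a valid instance of $\chi^*$. By Lemma~\ref{lem:transfer}, it follows that $\T$ has no tiling iff $\chi$ is $d$-solvable. This would decide the tiling problem.
\end{proof}

\subsection{On Kripke Frames}

The pure laws are closed under substitution, modus ponens and necessitation, and they include the distribution axioms. So they form a consistent normal modal logic with four operators, and one might hope to describe it by a class of Kripke frames. In fact it has no frames. The first consistent logics without frames were built for that purpose (Thomason 1972). Here the cause is that each formula has finite depth.

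\begin{theorem}
The schema $\neg\UU_a\UU_b(P\equiv\LL_a\MM_bP)$ is a law. On every Kripke frame with one relation for each of $\LL_a,\NN_a,\LL_b,\NN_b$, some valuation makes it false at all points.
\end{theorem}

\begin{proof}
Suppose that it is not a law. By Lemma~\ref{lem:val}, $\alpha\equiv\LL_a\MM_b\alpha$ is valid for some $\alpha$. Then $\sigma=\LL_a\MM_b\alpha$ is $a$-subjective, say of depth $d$, and $\sigma\equiv\LL_a\MM_b\sigma$ is valid. Put $c_0=\emptyset$ and $c_{n+1}=\{(w_0,c_n)\}$. For each $k\geq\max(n,d)$, the set $c_n$ is a thin $k$-structure, and $c_n\cut d=c_{\min(n,d)}$. By Lemma~\ref{lem:thin}, the truth value $s_n$ of $\sigma$ at $c_n$ does not depend on $k$, and $s_d=s_{d+1}$. But the equivalence makes $s_0$ true, $s_1$ false, and $s_{n+2}=s_n$ for all $n$. This is a contradiction.

On a Kripke frame, $\LL_a\MM_b$ is a monotone operation on sets of points. By the Knaster--Tarski theorem it has a fixed point. With this set as the value of $P$, the equivalence holds everywhere, so the schema is false everywhere.
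\end{proof}

\section{Conclusions}

We asked which schemas of propositional only-knowing hold for all formulas, when there are infinitely many atoms. For one agent, the pure laws have a short axiomatization. For two agents, they are not recursively enumerable and have no Kripke frame. Every sound and effective calculus for schemas therefore misses some law, although the validity of each instance is decidable.

Fixing the depth of the structures does not restore decidability if letters may be declared subjective. With the usual side conditions, the boundary lies between substituting objective formulas, where the problem is coNEXPTIME-complete, and substituting formulas with a single level of $\LL_a$ and $\LL_b$, where it is $\Pi^0_1$-complete.

One case is not settled here. Theorem~\ref{thm:fixed} uses a side condition and Theorem~\ref{thm:pure} uses unbounded depth. We do not know whether the pure $k$-laws are decidable for each fixed $k$.

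\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Babai, L., L. Fortnow and C. Lund (1991). Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity} 1, 3--40.
\item Belle, V. and G. Lakemeyer (2010). Multi-agent only-knowing revisited. In \emph{Proc.\ KR}. Numbering as in arXiv:1009.2041.
\item Berger, R. (1966). The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society} 66.
\item Ciardelli, I. and F. Roelofsen (2011). Inquisitive logic. \emph{Journal of Philosophical Logic} 40, 55--94.
\item Gurevich, Y. and I. Koryakov (1972). Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13, 319--321.
\item Halpern, J. Y. and G. Lakemeyer (2001). Multi-agent only knowing. \emph{Journal of Logic and Computation} 11, 41--70. arXiv:cs/0001015.
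\item Holliday, W. H., T. Hoshi and T. F. Icard (2013). Information dynamics and uniform substitution. \emph{Synthese} 190, 31--55.
\item Jeandel, E. (2010). The periodic domino problem revisited. \emph{Theoretical Computer Science} 411, 4010--4016.
\item Levesque, H. J. (1990). All I know: a study in autoepistemic logic. \emph{Artificial Intelligence} 42, 263--309.
\item Maddux, R. (1980). The equational theory of $\mathrm{CA}_3$ is undecidable. \emph{Journal of Symbolic Logic} 45, 311--316.
\item Naor, M. and L. Stockmeyer (1995). What can be computed locally? \emph{SIAM Journal on Computing} 24, 1259--1277.
\item Pawlowski, P. (2026). Unification for modal logic K is undecidable. A short note. arXiv:2612.01898.
\item Thomason, S. K. (1972). Semantic analysis of tense logics. \emph{Journal of Symbolic Logic} 37, 150--158.
\item Wolter, F. and M. Zakharyaschev (2008). Undecidability of the unification and admissibility problems for modal and description logics. \emph{ACM Transactions on Computational Logic} 9(4).
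\end{list}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
The idea of letting the substitution choose among finitely many ground instances of a test formula is taken from Pawlowski (2026). The variables $q_1$ and $q_2$ below provide a form of weak colouring (Naor and Stockmeyer 1995).

\emph{The formula.} The edge labels are $g,h,v,o$ and the tiles. For a tile $t$, write $\bar t$ for $\langle t\rangle\top$. Let $\mathit{Tile}$ be the ground formula saying that exactly one $\bar t$ holds, and that for every $t$,
\[
\bar t\ \supset\ [h]\bigvee_{(t,t')\in H}\bar t'\ \land\ [v]\bigvee_{(t,t')\in V}\bar t' .
\]
Let $A(p)$ be the conjunction of
\begin{enumerate}
\item[(a)] $\langle g\rangle\top\land[g]\mathit{Tile}$,
\item[(b)] $[g]p\supset[g]([h]p\land[v]p)$,
\item[(c)] $[g]\big((\langle h\rangle p\equiv[h]p)\land(\langle v\rangle p\equiv[v]p)\land([h][v]p\equiv[v][h]p)\big)$.
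\end{enumerate}
The value of $A(p)$ at a vertex depends on $p$ only at the vertices reached by the words in $\Pi=\{g,gh,gv,ghv,gvh\}$. Put $\Diamond\psi=\bigvee_{\pi\in\Pi}\langle\pi\rangle\langle o\rangle\psi$, and call the vertices reached from $x$ by the words $\pi o$ the \emph{neighbours} of $x$. The formula $\chi$ is
\[
\Big(A(p)\land\bigwedge_{\pi\in\Pi}[\pi]\langle o\rangle\top\Big)\ \supset\ \bigvee_{n=1,2}\big((q_n\land\Diamond\neg q_n)\lor(\neg q_n\land\Diamond q_n)\big).
\]

\emph{Item 2.} Let $\tau$ be a tiling. The vertices are the points of $\mathbb{Z}\times\mathbb{Z}$ and a root. Each point has an $h$-edge to the point on its right, a $v$-edge to the point above it, a loop labelled by its tile, and an $o$-edge to the root. The root has a $g$-edge to every point. Under any valuation, the antecedent of $\chi$ holds at the root. The only neighbour of the root is the root itself, so the consequent fails there.

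\emph{Item 1.} Suppose first that a vertex $x$ of some graph satisfies $A(\theta)$ for all ground $\theta$. We show that $\T$ has a tiling. Identify ground formulas $\theta$ and $\theta'$ when $x\models[g](\theta\equiv\theta')$. This gives a Boolean algebra. By (b), $[h]$ and $[v]$ are well defined on it, and by (c) they are commuting Boolean endomorphisms. By (a), the elements $\bar t$ are pairwise disjoint and have join $\top$. For fixed $n,n'\in\mathbb{N}$, the same is therefore true of the elements $[h]^n[v]^{n'}\bar t$. Fix a $g$-successor $y$ of $x$, and let $\tau(n,n')$ be the unique $t$ such that $y\models[h]^n[v]^{n'}\bar t$. Applying the endomorphism $[h]^n[v]^{n'}$ to the implications in $\mathit{Tile}$ shows that $\tau$ tiles $\mathbb{N}\times\mathbb{N}$.

Now assume that $\T$ has no tiling. By compactness of $\mathsf{K}$, there are ground formulas $\theta_1,\dots,\theta_m$ such that no vertex of any graph satisfies all the $A(\theta_l)$. Let the \emph{colour} of a vertex be the least $l$ for which $A(\theta_l)$ fails there. Having colour $l$ is expressed by a ground formula $C_l$. Substitute
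\[
p:=\bigvee_{l\leq m}(\langle o\rangle C_l\land\theta_l).
\]
Let $\ell_1(x)$ be the greatest length of a path from $x$ that moves from neighbour to neighbour with strictly increasing colours. Define $\ell_2(x)$ likewise with strictly decreasing colours. Both numbers are less than $m$. The condition $\ell_1(x)\geq n$ is expressed by the disjunction of the ground formulas $C_{l_0}\land\Diamond(C_{l_1}\land\Diamond(\cdots\land\Diamond C_{l_n}))$ over all $l_0<\dots<l_n$, and similarly for $\ell_2$. So for $q_1$ and $q_2$ we can substitute ground formulas saying that $\ell_1$ is even and that $\ell_2$ is even.

Let $x$ be any vertex of any graph, and let $l$ be its colour. If $x$ has a neighbour of greater colour, then $\ell_1(x)\geq1$, and the second vertex $x'$ of a longest increasing path has $\ell_1(x')=\ell_1(x)-1$. So $q_1$ differs at $x$ and $x'$, and the consequent of $\chi$ holds at $x$. If $x$ has a neighbour of smaller colour, the same argument applies to $q_2$.

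It remains to consider the case where all neighbours of $x$ have colour $l$. We may assume that $x\models\bigwedge_\pi[\pi]\langle o\rangle\top$, since otherwise the antecedent fails. Then every vertex reached from $x$ by a word in $\Pi$ has an $o$-successor, and all its $o$-successors have colour $l$. At each such vertex, the formula put for $p$ agrees with $\theta_l$. Since $A(\theta_l)$ fails at $x$, so does the antecedent. Hence the substituted formula holds at every vertex of every graph, and is a theorem of $\mathsf{K}$.
\end{proof}

\end{document}
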